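# Sums of Pseudo-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many pseudo-convex functions must be added together to obtain an arbitrary twice continuously differentiable function on $E^m$. For $m\ge2$ the number is exactly $3m$, although on a closed cube it is $m+1$. One summand may be taken convex, and the others both pseudo-convex and pseudo-concave. Every such function is therefore the Lagrangian, at fixed multipliers, of a program for which the Kuhn-Tucker conditions are sufficient. The main result is the lower bound: for $m\ge2$, the function $-\exp\exp|x|^2$ is not a sum of $3m-1$ continuous quasi-convex functions on $E^m$.

## 1. Introduction

Let $E^m$ be Euclidean $m$-space, with inner product $x\cdot y$, and let $B(p,r)$ be the closed ball with center $p$ and radius $r$. A differentiable function $\theta$ is *pseudo-convex* if

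$$(y-x)\cdot\nabla\theta(x)\ge0\quad\text{implies}\quad\theta(y)\ge\theta(x),$$

and *pseudo-concave* if $-\theta$ is pseudo-convex. A function is *quasi-convex* if its lower level sets are convex. On a convex set, pseudo-convexity implies quasi-convexity [3, Property 2].

Mangasarian [3, Theorems 1 and 2] considered programs with a pseudo-convex objective $\theta$ and differentiable quasi-convex constraints $g_l\le0$. For these programs the Kuhn-Tucker conditions remain sufficient, but Wolfe's duality theorem, which concerns the Lagrangian

$$\psi(x,y)=\theta(x)+\sum_l y_lg_l(x),$$

fails. This leads us to ask what structure $\psi(\cdot,y)$ retains. Can it be an arbitrary smooth function on $E^m$? If so, how many terms are needed?

Debreu and Koopmans [1] studied when a sum of functions of separate variables is quasi-convex. Zaffaroni [6] recorded the description of sums of quasi-convex functions as an open question, and studied it for radiant functions. The closest result known to us is due to Pedramfar, Khanna, Quinn and Aggarwal [5, Theorem A(iv)]: a $C^2$ function on $[0,1]^m$ is a convex function plus $m$ concave quadratics that are pseudo-convex on the cube. Such quadratics are not pseudo-convex on $E^m$.

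On the whole space the answer is different. Theorem 1 gives a representation with $3m$ terms, by means of a lemma of Gale [2]. Theorem 2 shows that, for $m\ge2$, fewer terms do not suffice, even if they are only required to be continuous and quasi-convex.

## 2. Sums of $3m$ pseudo-convex functions and an application

We begin with Gale's lemma [2], in the form given in [4, §3.5].

**PROPERTY 0.** *Let $v_l=(-1)^l(1,l,\dots,l^{m-1})$, $l=1,\dots,3m-1$. Any $m$ of these vectors are independent, and for each $x\ne0$ at least $m$ of the numbers $v_l\cdot x$ are positive.*

*Proof.* Independence follows from Vandermonde's determinant. Suppose at most $m-1$ of the numbers are positive. By independence we can perturb $x$ so that all the others are negative. Then at least $m$ of the $3m-2$ consecutive pairs consist of two negative numbers. The polynomial $\sum_i x_it^{i-1}$ thus changes sign $m$ times, which is impossible. ∎

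**THEOREM 1.** *Every $f\in C^2(E^m)$ can be written as $f=\theta+g_1+\dots+g_{3m-1}$, where $\theta$ is $C^2$ and strictly convex, and each $g_l$ is $C^\infty$, pseudo-convex and pseudo-concave.*

*Proof.* By Property 0 and compactness, there is a $c>0$ such that every $x$ satisfies $v_l\cdot x\ge c|x|$ for at least $m$ indices. Decrease $c$ so that $\sum_{l\in I}(v_l\cdot d)^2\ge c|d|^2$ for all $d$ and all sets $I$ of $m$ indices. Choose a smooth $\varphi$ on $E^1$ with $\varphi'>0$, $\varphi''>0$ and

$$c\varphi''(t)\ge1+\max_{|x|\le t/c}\|\nabla^2f(x)\|\qquad(t\ge0).$$

Then $\theta(x)=f(x)+\sum_l\varphi(v_l\cdot x)$ has Hessian at least the identity. Since $\varphi'>0$, each $g_l(x)=-\varphi(v_l\cdot x)$ is pseudo-convex and pseudo-concave. ∎

Hence every $C^2$ function is the Lagrangian, at $y=(1,\dots,1)$, of a program with $3m-1$ constraints to which [3, Theorem 1] applies.

## 3. Properties of sums of $3m-1$ quasi-convex functions

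In this section and the next, $m\ge2$ and $k=3m-1$. We assume, in order to reach a contradiction, that

$$f(x):=-\exp\exp|x|^2=g_1(x)+\dots+g_k(x)\qquad(x\in E^m),\tag{3.1}$$

where the $g_l$ are continuous and quasi-convex.

For large $V$ put $\rho=\rho(V)=\log\log V$. Call $p$ a *$V$-base* if $|g_l-g_l(p)|\le V$ on $B(p,1/V)$ for every $l$. For a unit vector $\omega$ define the tubes

$$T^+=B(p,1/V)+[0,\rho]\omega,\qquad T(p,\omega,V)=B(p,1/V)+[-\rho,\rho]\omega.$$

We say that $g_l$ *drops* on a tube if it takes a value less than $g_l(p)-V$ there.

**PROPERTY 1.** *There is a $V_0$ such that, if $V\ge V_0$ and $p$ is a $V$-base, then at least $m$ of the $g_l$ drop on $T^+$, and at most $m-1$ fail to drop on $T(p,\omega,V)$.*

*Proof.* Subtract the constant $g_l(p)$ from each $g_l$. Suppose that the set $I$ of indices dropping on $T^+$ has at most $m-1$ elements. Let $q_0=\rho\omega$, $D=B(q_0,1/V)$, and

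$$h^\sharp(q)=\int_1^{V^2}h(p+q/u)\,du.$$

For $q\in D$, only values of $h$ on $T^+$ enter.

If $K$ is open and convex, so is $\{(q,u):1<u<V^2,\ p+q/u\in K\}$, and $1_K^\sharp(q)$ is the length of its fiber over $q$. Let $\hat K$ be its projection to $q$-space, an open convex set. Then $1_K^\sharp$ is lower semicontinuous, concave on $\hat K$, and zero off $\hat K$.

Put

$$h_+=\sum_l\sum_{\nu\ge0}1_{\{g_l\ge2V+\nu\}},\qquad h_-=\sum_{l\in I}\sum_{\nu\ge0}1_{\{g_l<-\nu\}}.$$

On $T^+$ these sums have finitely many nonzero terms, and $|f-f(p)-h_++h_-|\le2kV$. Each set $K=\{g_l<2V+\nu\}$ contains $B(p,1/V)$, so $D\subset\hat K$. Hence $h_+^\sharp$ is convex on $D$.

Whatever $p$ may be, $|p+sq|\ge|q|/8$ on a subset of $[V^{-2},1]$ of measure at least $1/2$. Therefore, for $q\in D$ and large $V$, the eigenvalues of

$$-\nabla^2f^\sharp(q)=-\int_{V^{-2}}^1\nabla^2f(p+sq)\,ds$$

are at least $\frac12\exp\exp(|q|^2/64)\ge V^6$.

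Let $\ell$ be an affine function supporting $\Phi=h_+^\sharp-(f-f(p))^\sharp$ at $q_0$. On $D$ we have

$$\Phi-\ell\ge\tfrac12V^6|q-q_0|^2,\qquad|h_-^\sharp-\Phi|\le2kV^3.$$

So, for large $V$, the function $h_-^\sharp-\ell-|q-q_0|^2$ attains its minimum over $D$ at an interior point $q^*$.

For each $l\in I$, the sets $\hat K$ arising from $K=\{g_l<-\nu\}$ decrease with $\nu$. Those that do not contain $q^*$ all miss one hyperplane through $q^*$. These hyperplanes, at most $m-1$ in number, have a common line through $q^*$. On it $h_-^\sharp$ is concave near $q^*$. The function just minimized is then strictly concave there, a contradiction.

Finally, no $g_l$ drops on both halves of $T(p,\omega,V)$, since a segment joining the two halves meets $B(p,1/V)$. Thus at least $2m$ of the $3m-1$ functions drop. ∎

Let $N_l$ be the closed convex cone of directions along which $g_l$ is everywhere nonincreasing, and let

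$$P_l=\{v:v\cdot d\ge0\text{ for all }d\in N_l\}.$$

For $w\ne0$, let $J(w)$ be the set of $l$ such that $\epsilon_lw\in P_l$ for some sign $\epsilon_l=\pm1$. Part (a) below shows that this sign is unique.

**PROPERTY 2.** (a) *Each $N_l$ has interior points.*

(b) *For $i\ne j$, the cone $P_i\cap(-P_j)$ is $\{0\}$ or a ray.*

(c) *$|J(w)|\le3$. Given a ball $B$, there are a unit vector $\omega$ and a set $S$ of $m-2$ indices outside $J(w)$ such that:*

- *$g_l\ge\min_Bg_l$ on $B+E^1\omega$ for $l\in S$;*
- *if $i,j\in J(w)$ have opposite signs, then $\omega$ or $-\omega$ lies in $N_i\cap N_j$;*
- *if $|J(w)|=3$, then some $g_j$, $j\in J(w)$, is constant along every line parallel to $\omega$.*

*Proof.* Choose any $v_l$ in the relative interior of $P_l$, for each $l$. Apply Property 1 with $p=0$ and $V\to\infty$. For each unit $d$, at least $m$ of the $g_l$ are unbounded below on $B(0,1)+[0,\infty)d$. For these, $d$ is a recession direction of every closed lower level set, so $d\in N_l$. Also $-d\notin N_l$, and hence $v_l\cdot d>0$.

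Every hyperplane through $0$ thus has at least $m$ of the $v_l$ strictly on each side. Since $k=3m-1$, any $m$ of the $v_l$ are independent. The relative interiors are connected, so

$$\det\text{ does not take both signs on }P_{l_1}\times\dots\times P_{l_m}\quad(l_1,\dots,l_m\text{ distinct}).\tag{3.2}$$

(a) If $\pm w\in P_l$, then by (3.2) $w$ lies in the span of any $m-1$ of the other chosen vectors. Hence $w=0$. So $P_l$ contains no line, which is equivalent to (a).

(b) Suppose $w,\tilde w\in P_i\cap(-P_j)$ are independent. Complete them to a basis with vectors $v_l$, $l\ne i,j$. Interchanging $w$ and $\tilde w$ contradicts (3.2).

(c) Any $m-1$ indices contain a set $S$ of $m-2$ indices whose vectors $v_S$ do not span a space containing $w$. Let $\omega$ be a unit vector orthogonal to $w$ and $v_S$. For distinct $i,j\in J(w)\setminus S$, compare $\det(a,w,v_S)$ with $\det(w,b,v_S)$, where $a\in\epsilon_iP_i$ and $b\in\epsilon_jP_j$. By (3.2), these two cones lie on opposite closed sides of $\omega^\perp$.

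Thus all but at most two of the cones indexed by $J(w)\setminus S$ lie in $\omega^\perp$. By independence, at most one does. Hence $|J(w)\setminus S|\le3$ and $|J(w)|\le m+1$. At least $2m-2\ge m-1$ indices lie outside $J(w)$, so $S$ can be chosen there. This gives $|J(w)|\le3$ and the last two assertions.

For the first assertion, separate the open convex set $\{g_l<\min_Bg_l\}$, if it is nonempty, from $B$. The separating normal pointing toward that set lies in $P_l$. Let $v_l$ tend to this normal, and pass to a subsequence along which $S$ is fixed and $\omega$ converges. The limit has all three properties. ∎

We shall contradict Property 1 by finding $m$ functions that fail to drop. The set $S$ supplies $m-2$ of them, and the next property is used for the others. Given $r,\kappa>0$ and unit vectors $e,\omega$, define the convex set

$$Y(b)=\{b+t\omega-sz:\ |t|\le r,\ 0\le s\le r,\ z\in B(e,\kappa)\}.$$

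**PROPERTY 3.** *There is a $c=c(r,\kappa)>0$ with the following property. Let $g$ be continuous and quasi-convex, and let $\rho(V)\ge1$, $0<\eta\le c$ and $\eta\rho(V)+1/V\le cs$.*

(a) *If $g\ge\tau$ on $Y(b)$ and $g(b+\eta e)<\tau$, then $g\ge\tau$ on $T(b-se,\omega,V)$.*

(b) *If $g<\tau$ on $Y(b)$ and $g(b+\eta e)\ge\tau$, then $g\ge\tau$ on $T(b+se,\omega,V)$.*

*Proof.* Separate $K=\{g<\tau\}$ from $Y(b)$ in case (a), and from $b+\eta e$ in case (b). We obtain a unit vector $u$ and a number $\alpha$ with

$$u\cdot y\le\alpha\le u\cdot(b+\eta e)\qquad(y\in Y(b)).$$

Moreover, $K\subset\{u\cdot y>\alpha\}$ in (a), and $K\subset\{u\cdot y<\alpha\}$ in (b). For small $c$ it follows that

$$0\le\alpha-u\cdot b\le\eta,\qquad|u\cdot\omega|\le\eta/r,\qquad u\cdot e\ge\kappa-\eta/r\ge\kappa/2.$$

On $T(b\mp se,\omega,V)$, the number $u\cdot y-\alpha$ differs from $\mp s\,u\cdot e$ by at most $\eta+\eta\rho/r+1/V\le\kappa s/2$. So the tube misses $K$. ∎

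## 4. The least number of summands

We now divide space into cells on which the summands vary slowly. Our choice of scale will prevent the cells from containing large balls. We then show that there are too few cells to fill the region that they must fill.

Let $\lambda(W)$ be the supremum of the radii of balls on which every $g_l$ has oscillation at most $W$. Then $\lambda(W)\to\infty$, and (3.1) gives $\lambda(W)\le\log\log W$ for large $W$. For each $n\ge2$ there are arbitrarily large $W$ with $\lambda(W^n)\le2\lambda(W)$. Otherwise we would have $\lambda(W^{n^\nu})\ge2^\nu\lambda(W)$ for all $\nu$, contrary to this bound.

We may therefore choose $W_n\to\infty$ and balls $B(z_n,\lambda_n)$ on which all oscillations are at most $W_n$, with

$$\lambda_n\ge1,\qquad\lambda(W_n^n)\le4\lambda_n.\tag{4.1}$$

Put $G_l(x)=g_l(z_n+\lambda_nx)$ and $F=\sum G_l$, suppressing $n$. The cones $N_l$ are unchanged. Since $\lambda_n\ge1$, Property 1 also holds for the $G_l$.

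We use a standard device from nonstandard analysis. Fix a nonprincipal ultrafilter on the integers. Statements depending on $n$ are understood to hold on a set in this ultrafilter, and constants in $O(\cdot)$ do not depend on $n$. A sequence is *moderate* if its absolute value is at most $W_n^C$ for some fixed $C$. The real sequences modulo the moderate ones form a totally ordered group. Let $\gamma_l(x)$ be the class of $G_l(x)$. Then $\gamma_l$ has convex lower level sets and is nonincreasing along $N_l$.

If $\gamma_l\le\gamma_l(p)$ on an open set, then $G_l-G_l(p)$ has a moderate upper bound on each compact subset. The same holds for lower bounds. Indeed, for a small $e\in\operatorname{int}N_l$, we have $G_l(z+e)\le G_l\le G_l(z-e)$ on a neighborhood of $z$ independent of $n$.

The set $\{|F|\le W_n\}$ is the rescaled copy of $B(0,R_n)$, where $R_n^2=\log\log W_n$. Its signed distance function has a limit $\beta$ along the ultrafilter, possibly infinite. Put $\Omega=\{\beta<0\}$. Then $|F|\le W_n$ on compact subsets of $\Omega$. If $\beta(x)>\delta>0$, then $F(x)\le-W_n^{\exp(2\delta R_n)}$, which is not moderate.

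On $B(0,1)$ we have $|F|\le2kW_n$, because its oscillation there is at most $kW_n$ and $|f|$ at least doubles along an outward radial segment of length one. So $\beta\le0$ there. Hence $\Omega$ is an open ball, an open half-space or $E^m$, it contains the open unit ball, and

$$\sum\gamma_l=0\ \text{ on }\Omega,\qquad\sum\gamma_l<0\ \text{ outside }\overline\Omega.\tag{4.2}$$

For $p\in\Omega$ put

$$K_l=\{\gamma_l<\gamma_l(p)\},\qquad Q_l=\{\gamma_l\le\gamma_l(p)\},\qquad X=\Omega\cap\bigcap_lQ_l.$$

By (4.2), the convex set $X$ consists of the points of $\Omega$ where $\gamma_l=\gamma_l(p)$ for all $l$. Its interior $U$, if nonempty, is called a *cell*. In that case $X\subset\overline U$. Distinct cells are disjoint, so there are countably many. One contains the open unit ball. By (4.1), none contains a ball of radius $5$.

**PROPERTY 4.** *Every cell $U$ is an open convex polyhedron. Outside a set of $(m-1)$-dimensional measure zero, each boundary point $x$ is* regular *in the following sense: it lies in the relative interior of a facet, with outer unit normal $w$, and for each $l$,*

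(i) *if $x\in\overline K_l$, then $K_l\subset\{z:w\cdot(z-x)\ge0\}$ and $w\in P_l$;*

(ii) *if $x\notin\operatorname{int}Q_l$, then $Q_l\subset\{z:w\cdot(z-x)\le0\}$ and $-w\in P_l$.*

*At a regular point of $\Omega$, each of these two hypotheses holds for some $l$.*

*Proof.* Choose an open half-space $D_l\supset U$ that misses $K_l$, taking $D_l=E^m$ if $K_l$ is empty. On $\bigcap D_l$ we have $\gamma_l\ge\gamma_l(p)$ for all $l$. By (4.2), this open set lies in $\Omega$, and then in $X$. So it equals $U$.

Discard the faces of codimension at least two. In each facet hyperplane $\Pi$, discard also the boundary in $\Pi$ of each $\overline K_l\cap\Pi$. If a remaining point $x$ lies in $\overline K_l$, then $\overline K_l$ contains a neighborhood of $x$ in $\Pi$. A point of $K_l$ strictly on the inner side of $\Pi$ would force $K_l$ to meet $U$. This gives the inclusion in (i). If $x\notin\operatorname{int}Q_l$, a hyperplane supporting $Q_l\supset U$ at $x$ must be $\Pi$. This gives the inclusion in (ii). The statements about $P_l$ follow because $K_l$ and $Q_l$ are stable under addition of $N_l$.

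Finally, points of $\Omega$ just outside the facet are not in $X$. By (4.2), each lies in some $K_i$ and outside some $Q_j$. ∎

Let $x\in\Omega$ be regular and put $J=J(w)$. Both signs occur in $J$. After subtracting the constants $G_l(p)$, Property 4 gives a ball $B\subset\Omega$ centered at $x$ and a moderate $A\ge W_n$ such that, on $B$,

$$|G_l|\le A\ \ (l\notin J),\qquad\epsilon_lG_l\le A\ \ (l\in J),\qquad\Big|\sum_{l\in J}G_l\Big|\le A.\tag{4.3}$$

**PROPERTY 5.** *At a regular point of $\Omega$, $|J|=2$.*

*Proof.* Suppose $|J|=3$. Let $a\in J$ be the index whose sign differs from the other two. Put $H_l=-\epsilon_lG_l$ for $l\in J$, and $H=H_a$. On $B$, the function $H$ is within $A$ of the sum of the other two $H_l$, and $-A\le H_l\le H+2A$.

Take $\omega$, $S$ and $j$ from Property 2(c). Along segments in $B$ parallel to $\omega$, the function $H$ varies by at most $2A$. This is clear if $a=j$. Otherwise $J=\{a,j,i\}$, the functions $G_a$ and $G_i$ are monotone in the same sense along $\omega$, and their sum varies by at most $2A$.

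Fix a unit $e$ and $\kappa>0$ with $B(e,\kappa)\subset\epsilon_aN_a$. Then $w\cdot e>0$, and $H$ is nondecreasing along this cone. Fix $r$ so small that $x-re\in U$ and that all sets used below, except the tube, lie in $B$.

The function $h(s)=H(x+se)$ is continuous and nondecreasing on $[-r,r]$. Enlarging $A$, we have $h(-r)\le A$. The value $h(r/2)$ is not moderate, since otherwise $x+re/2\in X$. For $t>A$, let $s(t)$ be the first $s$ with $h(s)=t$, or $r$ if there is none.

Put $t_\nu=A^{2^\nu}$. Then $s(t_3)\le r/2$, whereas for each $n$ we have $s(t_\nu)=r$ eventually. Since $\sum_{\nu\ge3}\nu^{-2}<1$, some $\nu\ge3$ satisfies

$$s(t_{\nu+1})-s(t_\nu)\ge2\Delta,\qquad\Delta=r/(4\nu^2).$$

In particular, $h$ attains $t_\nu$. By the pigeonhole principle there is a $t$ with $t_{\nu-1}\le t\le t_\nu/10$ and

$$\eta:=s(10t)-s(t)=O\big(1/(2^\nu\log A)\big).$$

Let $b=x+s(t)e$. On $Y(b)$, all three $H_l$ are at most $t+4A\le2t$. At $b+\eta e$ we have $H=10t$, so $H_l\ge3t$ there for some $l\in J\setminus\{j\}$. For this $l$, put

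$$p^*=b-\epsilon_l\Delta e,\qquad V=t_{\nu+2}.$$

The ball $B(p^*,\kappa\Delta)$ lies in $x+s(t_{\nu+1})e-\epsilon_aN_a$. Hence $H\le t_{\nu+1}$ on it, and $p^*$ is a $V$-base.

Since $\rho(V)=O(\nu+\log\log A)$, both $\eta$ and $(\eta\rho(V)+1/V)/\Delta$ tend to zero as $n\to\infty$, uniformly in $\nu$. Apply Property 3(a) with $\tau=-2t$ if $\epsilon_l=1$, and Property 3(b) with $\tau=3t$ if $\epsilon_l=-1$. In either case $G_l$ fails to drop on $T(p^*,\omega,V)$. So do $G_j$ and the $m-2$ functions indexed by $S$. This contradicts Property 1. ∎

**PROPERTY 6.** *Let $J(w)=\{i,j\}$, with $\epsilon_i=1$ and $\epsilon_j=-1$. Let $\sigma\subset\Omega$ be a closed segment from $y_0$ to $y_1$, with unit direction $e$, where $w\cdot e>0$. Suppose $G_i+G_j$ has moderate oscillation on a neighborhood of $\sigma$. Then $\gamma_i$ is nonincreasing on $\sigma$, and neither of the following occurs.*

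(a) *Some $p\in\sigma$ lies in a cell, and $\gamma_i(y_0)>\gamma_i(p)>\gamma_i(y_1)$.*

(b) *All $\gamma_l$, $l\ne i,j$, are constant near $\sigma$, and $\gamma_i$ is nonconstant on each of two disjoint closed subsegments.*

*Proof.* Let a moderate $A\ge W_n$ bound the given oscillation and, in case (b), the oscillations of the other $G_l$ near $\sigma$.

By Property 2(b), the dual of the convex cone $N_i-N_j$ is the ray through $w$. So $N_i-N_j$ contains $\{z:w\cdot z>0\}$. Choose $B(e,\kappa)$ inside a polytope in this half-space. Decomposing the vertices, we can write each point of the ball as a difference of uniformly bounded elements of $N_i$ and $N_j$.

Consequently, if $\omega$ or $-\omega$ lies in $N_i\cap N_j$, each $y\in Y(b)$ has the form $b-a_i+a_j$, where $a_l\in N_l$ and $|a_l|=O(r)$. Fix $r$ small and take these two steps in succession. For $b\in\sigma$ and $y\in Y(b)$ we obtain

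$$\begin{aligned}G_i(y)&\ge G_i(b)-A,&G_j(y)&\le G_j(b)+A,\\G_i(2b-y)&\le G_i(b)+A,&G_j(2b-y)&\ge G_j(b)-A.\end{aligned}\tag{4.4}$$

In particular, $\gamma_i$ is nonincreasing on $\sigma$.

By quasi-convexity, $G_i$ is nonincreasing on $\sigma$ until it reaches its minimum. Let $b_\nu$ be the first point where $G_i=G_i(y_0)-4\nu A$, for as long as such points exist. Call the segments $[b_\nu,b_{\nu+1}]$ *gaps*. We shall find $V\ge A$, two gaps, and a point $p$ between them such that:

- both gaps have length at most $1/V$, and there are $O(V^2)$ gaps between them;
- $p$ is at distance at least $V^{-1/3}$ from both;
- the $G_l$, $l\ne i,j$, have oscillation at most $V$ on $B(p,1/V)$.

In case (a), fix a ball about $p$ inside its cell, and a moderate $V\ge A$ bounding all oscillations there. Only $O(V)$ gaps meet this ball. On either side of it the number of gaps is not moderate, so some have length at most $1/V$. Take the nearest such gap on each side that misses the ball. There are $O(V)$ gaps between these two.

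In case (b), neither subsegment contains only a moderate number of gaps. So for $V=A$ there are two gaps of length at most $1/V$ at distance at least $V^{-1/4}$. For each $n$ there are finitely many gaps. We may therefore take the largest $V$ among $A,A^2,A^4,\dots$ for which such a pair exists.

By maximality, all gaps of length at most $V^{-2}$ lie in one segment of length $2V^{-1/2}$. If any lie between our pair, keep the member of the pair farther from them, and replace the other by the nearest of them. We now have two gaps of length at most $1/V$, at distance at least $V^{-1/4}/3$, and every gap between them is longer than $V^{-2}$. Take $p$ midway between them.

In both cases, $G_i$ and $G_j$ vary by $O(AV^2)=O(V^3)$ on the part of $\sigma$ spanned by the two gaps. Applying (4.4) at $b=p\pm e/V$, we see that $p$ is a $V^4$-base. Take $\omega$ and $S$ from Property 2(c) for the ball $B(p,V^{-4})$.

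At the later gap $[b_\nu,b_{\nu+1}]$, Property 3(a) applies to $G_i$ with $\tau=G_i(b_\nu)-A$. At the earlier gap $[b_\mu,b_{\mu+1}]$, we have $G_j(b_{\mu+1})\ge G_j(b_\mu)+3A$, so Property 3(b) applies to $G_j$ with $\tau=G_j(b_\mu)+2A$. The size condition holds because $V^{-1}\rho(V^4)+V^{-4}=o(V^{-1/3})$.

Hence $G_i$, $G_j$ and the functions indexed by $S$ all fail to drop on $T(p,\omega,V^4)$. This contradicts Property 1. ∎

**PROPERTY 7.** *Let $x\in\Omega$ be a regular boundary point of a cell $U$, with $J(w)=\{i,j\}$ and $\epsilon_i=1$. Then the outer open half of a small ball about $x$ lies in another cell, on which $\gamma_i$ is smaller than on $U$.*

*Proof.* Shrink the ball $B$ of (4.3) so that its inner open half lies in $U$. On $B$, the sum $\gamma_i+\gamma_j$ and all the other $\gamma_l$ are constant. Points of the outer half are not in $X$, so by (4.3) the value of $\gamma_i$ there is strictly less than on $U$.

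Consider a segment in $\operatorname{int}B$ from the inner half to the outer half. The function $\gamma_i$ is nonconstant on every subsegment that crosses the facet. By Property 6(b), it is constant on the outer part of the segment.

Given an outer point $y$ near $x$, take a point slightly beyond $y$ in the direction $w$. Segments of this kind join that point to all points near $y$. So $\gamma_i$ is locally constant, and hence constant, on a small outer half-ball. ∎

**THEOREM 2.** *For $m\ge2$, the function $-\exp\exp|x|^2$ is not a sum of fewer than $3m$ continuous quasi-convex functions on $E^m$. Thus $3m$ is the least number of pseudo-convex summands that suffices for every $C^2$ function on $E^m$.*

*Proof.* Otherwise, after adding zero summands, we have (3.1). We shall bound the number of cells met by a line.

Let $\mathcal W$ be the set of unit vectors in the cones $P_i\cap(-P_j)$, $i\ne j$. By Property 2(b) it has a finite number $M$ of elements. It contains the normal at every regular point of $\Omega$.

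For $u\in\mathcal W$, let $Z_{l,u}$ consist of the points $x$ that lie in the closure of some lower level set of $\gamma_l$, strict or not, contained in $\{z:u\cdot(z-x)\ge0\}$. By Properties 4 and 5, a regular point of $\Omega$ with normal $w$ belongs to $Z_{l,\epsilon_lw}$ for both $l\in J(w)$.

Let $x\in Z_{l,u}$ and $y\in Z_{l,\tilde u}$, where $u\ne\tilde u$. Since lower level sets are nested, $y-x$ is not in the nonempty open convex cone $C_0=\{z:u\cdot z<0<\tilde u\cdot z\}$. The open set $Z_{l,u}+C_0$ therefore misses $Z_{l,\tilde u}$, while its closure contains $Z_{l,u}$. So its boundary meets $[x,y]$. This boundary is a Lipschitz graph, because the set is stable under addition of $C_0$.

Let $\Lambda$ be the union of these finitely many graphs. By the area formula, for every direction $d$ and every ball $B$ of radius $R$,

$$\int\#(L\cap\Lambda\cap B)\,dL\le\mathcal H^{m-1}(\Lambda\cap B)\le CR^{m-1}.\tag{4.5}$$

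Here the integral is over the lines $L$ parallel to $d$, and $C$ denotes a constant independent of $d$ and $B$.

Fix $d$ orthogonal to no member of $\mathcal W$. Almost every line parallel to $d$ is *good*: it contains no irregular boundary point of a cell, and it meets $\Lambda$ in a locally finite set. Follow a good line, in either direction, from a point of a cell. By Property 7, whenever it leaves a cell at a point of $\Omega$, it enters another.

We claim that the segment spanned by any $M+1$ consecutive exit points in $\Omega$ meets $\Lambda$. Suppose it does not. Take two of these points with the same normal $w$ and no further occurrence of $w$ between them. Write $J(w)=\{i,j\}$, with $\epsilon_i=1$. An intermediate exit point has a normal $\tilde w\ne\pm w$. Since the segment misses $\Lambda$, neither $i$ nor $j$ belongs to $J(\tilde w)$.

By (4.3), $\gamma_i$ and $\gamma_j$ are constant near each point strictly between the two chosen points. Also $G_i+G_j$ has moderate oscillation near a slight prolongation of the segment joining them. By Property 7, $\gamma_i$ decreases strictly across both points. This contradicts Property 6(a) and proves the claim.

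Thus, if a good line $L$ meets a cell, then the cells cover $L\cap\Omega$ except for a set that is locally finite in $L$. Moreover, for every good line and every ball $B$,

$$\#\{\text{cells meeting }L\cap B\}\le C\big(1+\#(L\cap\Lambda\cap B)\big).\tag{4.6}$$

Suppose first that $\Omega$ is a ball. A good line through the open unit ball meets finitely many cells, and the last of them reaches $\partial\Omega$. The point where it does so is an extreme point of $\overline\Omega$, and hence a vertex of that cell. Since $m\ge2$, this point is irregular, a contradiction.

Suppose next that $\Omega$ is a half-space or $E^m$. Use good lines through the open unit ball, in a countable dense set of directions. By Fubini's theorem, the cells cover almost all of $\Omega$. Take a ball $B\subset\Omega$ of radius $R$. The volume of a convex body is at most its inradius times its surface area, so

$$\operatorname{vol}B=\sum_U\operatorname{vol}(U\cap B)\le5\sum_U\operatorname{area}\partial(U\cap B).$$

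By Cauchy's formula, the surface area of a convex body is a fixed multiple of the mean area of its projections on hyperplanes. By (4.5) and (4.6), the last sum is therefore at most $CR^{m-1}$. This is impossible for large $R$.

The final assertion of the theorem now follows from Theorem 1. ∎

## 5. Remarks on sums of pseudo-convex functions

Theorem 2 shows that, for $m\ge2$, the number $3m-1$ of constraints in the application of §2 cannot be reduced. This remains true if the objective and the constraints are merely continuous and quasi-convex.

The restriction $m\ge2$ is needed. A $C^1$ function on $E^1$ is the sum of a function with positive derivative and one with negative derivative, so two pseudo-convex terms suffice there.

On a closed cube, the number $m+1$ obtained in [5] is also best possible. Suppose $m$ continuous quasi-convex functions are given, and let $x$ be an interior point. Each satisfies $g_l\ge g_l(x)$ near $x$ on a closed half-space whose boundary passes through $x$. These $m$ half-spaces have a common ray from $x$. So the sum cannot have a strict local maximum at $x$.

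Finally, on an open ball of dimension $m\ge2$ no finite number suffices. Let finitely many continuous quasi-convex functions be given on $|x|<1$. For $t<1$, separation shows that each satisfies $g_l\ge\min_{B(0,t)}g_l$ outside a cap $\{u_l\cdot x\ge t\}$, where $|u_l|=1$. When $t$ is near $1$, these caps do not cover the unit sphere. The sum is then bounded below near some boundary point, and cannot equal $-1/(1-|x|^2)$.
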